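# Minimax Estimation of Approximate Factor Models with Large Error Clusters under the Maximum Likelihood Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods identify an approximate factor model by requiring $Q=N^{-1}\Lambda'\Sigma_u^{-1}\Lambda$ to be diagonal. Bai and Liao (2012) obtain root-$T$ inference on the loadings under this normalization when each error is correlated with $o(T^{1/4})$ others, and describe that bound as tight. We determine how far it can be moved when the errors are Gaussian, serially independent, and independent across known clusters of size $m$. The eigenvalues of $\Sigma_u$ lie in a known interval with endpoint ratio $\kappa$, the loadings are bounded, the diagonal entries of $Q$ are separated, and $m=o(N)$, $T=O(N)$, $\log N=o(T)$. If $m/T\to\gamma<1$, the minimax rate for $Q$ is $\sqrt{m/(NT)}$. If $1<\gamma<\infty$, it is $N^{-h/2+o(1)}$, where $h\in(0,1)$ is an explicit ratio of elliptic integrals depending on $\gamma$ and $\kappa$. Two sharp thresholds follow. Root-$N$ estimation of the factors breaks down at $m=T$. When $N=T^\alpha$ with $\alpha>1$, root-$T$ inference on the loadings survives beyond that point and breaks down where $h=1/\alpha$.

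## 1 Introduction

Large panels are often summarized by the factor model
$$y_{it}=\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T, \tag{1.1}$$
in which only $y_{it}$ is observed. Following Chamberlain and Rothschild (1983), the error covariance $\Sigma_u$ need not be diagonal. The factors and loadings are determined only up to a rotation. Maximum likelihood fixes the rotation through
$$\frac1T\sum_{t=1}^Tf_tf_t'=I_r,\qquad Q=\frac1N\Lambda'\Sigma_u^{-1}\Lambda\ \text{ is diagonal}. \tag{1.2}$$
The matrix $Q$ therefore defines what is being estimated. Its inverse is also the asymptotic variance of the generalized least squares estimator of the factors.

Bai and Liao (2012) estimate $\Sigma_u$ by thresholding. Their key step is a weighted convergence result, Theorem 3.4. With at most $m$ nonzero entries in each row of $\Sigma_u$, it bounds the effect of covariance estimation on $Q$ by $O_p\{m^2(N^{-1}+T^{-1}\log N)\}$. Their limit theorem for the loadings needs this quantity to be $o(T^{-1/2})$, hence $m=o(T^{1/4})$, and their Remark 3.3 calls the requirement tight. This leaves open how much dependence the model itself can bear.

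We answer this question for Gaussian, serially independent errors that are correlated within known clusters of size $m$, under the conditions of Section 2. The answer changes when the cluster size passes the sample size.

* If $m/T\to\gamma<1$, the minimax rate for $Q$ is $\sqrt{m/(NT)}$. The loadings can be estimated as if the factors were observed.
* If $m/T\to\gamma\in(1,\infty)$, every cluster has a singular sample covariance matrix. A polynomial rate is still attainable, and its exact exponent is given by a harmonic measure in a slit disc.

The exponent locates the limits of root-$N$ estimation of the factors and, for polynomially large $N$, of root-$T$ inference on the loadings. The lower bounds hold even if the common component is known. Our setting is narrower than that of Bai and Liao, who allow an unknown sparsity pattern, serial dependence and non-Gaussian errors. On the other hand, we need no separation between small and large covariances and no bound on the row sums of $\Sigma_u^{-1}$.

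There is a large literature on inference in model (1.1). Bai (2003) studied principal components, and Bai and Li (2012) studied maximum likelihood with diagonal $\Sigma_u$. Fan, Liao and Mincheva (2013) estimated a sparse $\Sigma_u$, and Bai and Liao (2013) extended weighted convergence to other estimators. Minimax results are available for sparse covariance matrices (Cai and Zhou 2012), for $\mu'\Sigma^{-1}\mu$ when $\Sigma^{-1}\mu$ is sparse (Fan, Weng and Zhou 2019), and for weighted sums of covariances on dependency graphs (Park and Jung 2026). Bodnar, Derumigny and Parolya (2026) use polynomials of the sample covariance to estimate precision matrices.

The closest work concerns the residual variance of a regression whose design covariance is unknown. Verzelen and Gassiat (2018) showed that it cannot be estimated consistently when the dimension is polynomially larger than the sample size. Kong and Valiant (2017, 2018) combined unbiased estimators of matrix powers with polynomial approximation, and we use their idea. Their bounds carry a factor $k^{O(k)}$ at degree $k$, which does not yield a polynomial rate when the dimension and sample size are proportional. To our knowledge the exponent in that regime was unknown even for one cluster without factors. Corollary 4.2 supplies it.

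We borrow several other ideas. Higher-order bias correction by U-statistics appears in Robins et al. (2008). The duality between polynomial approximation and moment matching is due to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Polyanskiy, Suresh and Wu (2017) derived minimax exponents from complex analysis in a different problem. The main new ingredient here is an exact representation of the score of a mixture of Gaussian covariance models (Lemma C.1). It lets a single moment inequality give both bounds, with the roles of $m$ and $T$ exchanged.

Section 2 gives the model and defines the exponent. Section 3 constructs the estimator, and Section 4 presents the lower bounds. Section 5 evaluates the threshold numerically, and Section 6 concludes. The proofs are in the appendix.

**Notation.** $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, and $A'$ is the transpose without conjugation. We write $(n)_j=n(n-1)\cdots(n-j+1)$, and $\sum^{\ne}$ for a sum over ordered tuples of distinct indices. For a polynomial $p$, let $\|p\|_\rho=\max_{|z-1|=\rho}|p(z)|$. The letter $D$ denotes a diagonal matrix of signs. Constants $c,C$ do not depend on $N,T,m$ and may change from line to line.

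## 2 Approximate Factor Models

### 2.1 The model

Write (1.1) as $Y=\Lambda F'+U$, where $Y$ is $N\times T$. The number of factors $r\ge2$ is fixed and known. We omit individual effects, which can be projected out at the cost of one observation when the factors are centered.

**Assumption 2.1.**

(i) The columns of $U$ are independent $N(0,\Sigma_u)$. The matrix $F$ is nonrandom, with $F'F/T=I_r$.

(ii) $\Sigma_u$ is block diagonal with respect to a known partition into clusters $b$ of sizes $m_b\le m$. Its eigenvalues lie in $[1/\kappa,1]$, where $\kappa>1$ is fixed and known.

(iii) For a fixed $C_0\ge2(r+1)$, we have $\max_i\|\lambda_i\|\le C_0$. The matrix $Q$ is diagonal, with $Q_{rr}\ge1/C_0$ and $Q_{kk}-Q_{k+1,k+1}\ge1/C_0$ for $k<r$.

The upper limit $1$ in (ii) is a choice of units. Let $\mathcal P$ be the set of triples $(\Lambda,F,\Sigma_u)$ satisfying Assumption 2.1. All stochastic orders below are uniform over $\mathcal P$. We write $Y_b,\Lambda_b,U_b,\Sigma_b$ for the parts belonging to cluster $b$.

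**Assumption 2.2.** $T\to\infty$, $T=O(N)$, $\log N=o(T)$ and $m=o(N)$.

We will frequently use the notation
$$\varepsilon_T=\sqrt{\frac{m}{NT}},\qquad \theta=1-\frac1\kappa .$$

### 2.2 The exponent

For $\gamma\ge1$, define
$$\mathcal I_\gamma(y)=\int_\theta^y\frac{dx}{\sqrt{x(x-\theta)(\gamma-\theta x)}},\qquad h(\gamma)=\frac{\mathcal I_\gamma(1)}{\mathcal I_\gamma(\sqrt\gamma)} . \tag{2.1}$$

**Lemma 2.1.** *For $\gamma>1$, $h(\gamma)$ is the value at $w=1$ of the harmonic function on $\{|w|<\sqrt\gamma\}\setminus[0,\theta]$ that equals $0$ on the slit and $1$ on the circle. The function $h$ is continuous and strictly decreasing on $[1,\infty)$, with $h(1)=1$ and $h(\infty)=0$.*

The geometry has a statistical meaning. Put $w=1-z$. A polynomial $p(z)$ gives an unbiased estimator of $p(\Sigma_b)$. As an estimator of $\Sigma_b^{-1}$, its bias depends on $p$ along the slit, while its variance depends on $p$ along the circle. The pole of $1/z$ is at $w=1$, which lies inside the circle exactly when $\gamma>1$.

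## 3 Two-Step Estimation

The estimator uses a fraction $c_0\in(0,1)$ and a real polynomial $p(z)=\sum_{j=0}^Ja_jz^j$ that approximates $1/z$. Both are specified in Appendix B.

### 3.1 Step one: removing the factors

Assign the clusters independently and uniformly to four folds, indexed modulo $4$. Let the $T\times r$ matrix $G_k$ contain the $r$ leading right singular vectors of the data in fold $k$, and let $P_k=G_kG_k'$.

For fold $k$, draw a uniformly random orthonormal basis $G_\perp$ of the complement of the columns of $G_{k+1}$. For each cluster $b$ in this fold, set
$$\widetilde\Lambda_b=T^{-1/2}Y_bG_{k+1}.$$
Let $x_{b1},\dots,x_{bT_0}$ be the first $T_0=\lfloor(1-c_0)(T-r)\rfloor$ columns of $Y_bG_\perp$.

These residuals retain a small part of the factors, which we estimate from the remaining folds. Let $\widehat V_k$ be the symmetric part of $G_{k+1}'P_{k+2}(I-P_{k+1})P_{k+3}G_{k+1}$, and put
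$$X_{bt}=x_{bt}x_{bt}'-\widetilde\Lambda_b\widehat V_k\widetilde\Lambda_b' .$$

### 3.2 Step two: estimating the normalization

Define
$$\widehat p_b=a_0I+\sum_{j=1}^J\frac{a_j}{(T_0)_j}\sum^{\ne}_{t_1,\dots,t_j}X_{bt_1}\cdots X_{bt_j},\qquad 
\widehat Q_k=\frac1N\sum_{b\in\text{fold }k}\Big(\widetilde\Lambda_b'\widehat p_b\widetilde\Lambda_b-\frac{m_b}{T}I_r\Big). \tag{3.1}$$
Combine the folds and diagonalize:
$$\sum_{k=1}^4G_1'G_{k+1}\widehat Q_kG_{k+1}'G_1=\widehat O\,\widehat Q\,\widehat O', \tag{3.2}$$
where $\widehat O$ is orthogonal and $\widehat Q$ is diagonal with decreasing entries. Finally, set $\widehat F=\sqrt T\,G_1\widehat O$. For a unit $j$ in fold $k$, set $\widehat\lambda_j=T^{-1}\widehat F'P_{k+1}(y_{j1},\dots,y_{jT})'$.

### 3.3 Asymptotic analysis

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\limsup m/T\le\gamma<\infty$. If $\gamma<1$, let $\delta_T=\varepsilon_T$. If $\gamma\ge1$, let $\delta_T=\varepsilon_T^{\,h(\gamma)-\eta}$ for any fixed $\eta\in(0,h(\gamma))$. Then $c_0$ and $p$ can be chosen so that*
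$$\|\widehat Q-Q\|=O_p(\delta_T).$$
*Moreover, for a random sign matrix $D$ and each unit $j$,*
$$D\widehat\lambda_j-\lambda_j=\frac1T\sum_{t=1}^Tf_tu_{jt}+O_p(\delta_T),\qquad \frac1{\sqrt T}\|\widehat FD-F\|_F=O_p(N^{-1/2}+\delta_T).$$

**Remark 3.1.**

1. When $\gamma<1$, we have $\delta_T=o(T^{-1/2})$ because $m=o(N)$. Hence
$$\sqrt{T/\Sigma_{u,jj}}\,(D\widehat\lambda_j-\lambda_j)\to^dN(0,I_r). \tag{3.3}$$
For example, if $N\asymp T$, every $m=o(T)$ is allowed.
2. The known partition may be replaced by any estimate that equals it with probability tending to one, since the two versions of the estimator agree on that event.
3. The degree $J$ is $O(\log N)$. We make no claim about the cost of computing (3.1).

## 4 Lower Bounds

### 4.1 The minimax rate

Because (1.2) leaves the column signs free, we consider the losses
$$\|\widehat Q-Q\|,\qquad \min_D\|D\widehat\lambda_j-\lambda_j\|,\qquad \min_D\,T^{-1/2}\|\widehat FD-F\|_F . \tag{4.1}$$

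**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and all clusters have size $m$. For each loss in (4.1), there is $c>0$ such that, for large $T$,*
$$\inf_{\text{estimators}}\ \sup_{\mathcal P}\ P(\text{loss}\ge c\,\varepsilon_T)\ge\frac13 .$$
*If $\liminf m/T\ge\gamma>1$, the same holds with $\varepsilon_T^{\,h(\gamma)+\eta}$ in place of $\varepsilon_T$, for every fixed $\eta>0$. Both statements cover randomized estimators, and remain true if the estimator is given $\Lambda F'$.*

Theorems 3.1 and 4.1 match. When $m/T\to\gamma<\infty$, the minimax rate for $Q$ is
$$\sqrt{\frac m{NT}}\quad\text{if }\gamma<1,\qquad\qquad N^{-h(\gamma)/2+o(1)}\quad\text{if }\gamma\ge1 .$$
The lower bound also applies to every larger class. One such class consists of all covariance matrices with eigenvalues in $[1/\kappa,1]$ and at most $m$ nonzero entries per row.

### 4.2 Two thresholds

**Corollary 4.1.** *Suppose the conditions of Theorem 4.1 hold.*

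(i) *If $\limsup m/T<1$, the factors can be estimated with loss $O_p(N^{-1/2})$. If $\liminf m/T>1$, no estimator does so uniformly over $\mathcal P$.*

(ii) *Let $\log N/\log T\to\alpha\in(1,\infty)$, and let $\gamma^*>1$ be the unique solution of $h(\gamma^*)=1/\alpha$. If $\limsup m/T<\gamma^*$, the estimator of Section 3 can be tuned to satisfy (3.3). If $\liminf m/T>\gamma^*$, no estimator of $\lambda_j$ is root-$T$ consistent uniformly over $\mathcal P$.*

The obstruction lies entirely in the normalization. The factor space is estimated at rate $N^{-1/2}$ throughout (Lemma B.1).

### 4.3 A single cluster

**Corollary 4.2.** *Let $x_1,\dots,x_T$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^m$, where $\Sigma$ has eigenvalues in $[1/\kappa,1]$ and $m/T\to\gamma\in(1,\infty)$. For a known unit vector $v$, the minimax rate in probability for $v'\Sigma^{-1}v$ is $T^{-h(\gamma)/2+o(1)}$.*

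When $v$ is the first coordinate vector, $1/(v'\Sigma^{-1}v)$ is the residual variance in the regression of the first variable on the others. In this class it can therefore be estimated at a polynomial rate, but not at the root-$T$ rate.

## 5 Numerical Examples

The threshold has an algebraic form when $N=T^2$. Put $s=\theta/\sqrt\gamma$, and use Jacobi functions with modulus $\sqrt{1-s^2}$ and quarter period $\mathbf K$. The substitution $x=\theta/\mathrm{dn}^2u$ in (2.1) gives $\mathrm{dn}^2(h\mathbf K/2)=\theta$. By the half-argument formula, $h=1/2$ is equivalent to
$$\theta=\frac{\sqrt s\,(1+\sqrt{1+s})}{\sqrt s+\sqrt{1+s}} .$$
Solving this equation gives Table 1.

**Table 1.** Critical ratio $m/T$ for root-$T$ inference on the loadings when $N=T^2$

| $\kappa$ | 2 | 4 | 10 |
|---|---|---|---|
| $\gamma^*$ | 18.9 | 3.84 | 1.66 |

With a condition number of at most two, the clusters may be almost nineteen times larger than the sample.

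## 6 Conclusion

For Gaussian errors in known clusters, the maximum likelihood normalization can bear cluster sizes of order $T$, far beyond $T^{1/4}$. Once the clusters are larger than the sample, the attainable rate depends on the condition number through (2.1).

We have not resolved the $o(1)$ term in the exponent or the behavior exactly at the thresholds. The upper bound is proved only for block diagonal covariances. The lower bound for $\gamma>1$ uses dense blocks, so it does not address classes that also bound the row sums of $\Sigma_u^{-1}$.

## Appendix A Preliminary Results

**Proof of Lemma 2.1.** By the Schwarz–Christoffel formula, $\mathcal I_\gamma$ continues to a conformal map of the upper half plane onto a rectangle. It sends $\theta,\gamma/\theta,\infty,0$ to corners $0,a,a+i\ell,i\ell$, for some $a,\ell>0$. The inversion $w\mapsto\gamma/\bar w$ exchanges $\theta$ with $\gamma/\theta$ and $0$ with $\infty$. It therefore corresponds to reflection in the vertical midline, and the upper half disc is mapped onto the left half of the rectangle.

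Thus $\operatorname{Re}\mathcal I_\gamma$ equals $0$ on $[0,\theta]$ and $\mathcal I_\gamma(\sqrt\gamma)$ on the semicircle. The imaginary part equals $0$ on $(\theta,\sqrt\gamma)$ and $\ell$ on $(-\sqrt\gamma,0)$. By reflection, $\operatorname{Re}\mathcal I_\gamma/\mathcal I_\gamma(\sqrt\gamma)$ extends to the stated harmonic function.

Strict monotonicity follows from the maximum principle. Continuity and $h(1)=1$ follow from (2.1). As $\gamma\to\infty$, $\sqrt\gamma\,\mathcal I_\gamma(1)$ stays bounded, whereas $\sqrt\gamma\,\mathcal I_\gamma(\sqrt\gamma)\ge\log(\sqrt\gamma/\theta)$. ∎

The next inequality is used for both bounds.

**Lemma A.1.** *Let $z_1,\dots,z_n$ be independent $N(0,I_d)$, and let $Z_t=z_tz_t'-I_d$. Let $M_1,\dots,M_{j-1}$ be complex matrices of norm at most one, and let $v_1,v_2$ be complex unit vectors. For $1\le j\le n$,*
$$E\Big|\frac1{(n)_j}\sum^{\ne}_{t_1,\dots,t_j}v_1'Z_{t_1}M_1Z_{t_2}\cdots M_{j-1}Z_{t_j}v_2\Big|^2\le\frac{2j(d+2j)^{j-1}}{(n)_j}.$$

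**Proof.** Call each summand a chain. Chains with different index sets are orthogonal. The left side therefore equals $1/(n)_j$ times a sum of covariances between one fixed chain and the $j!$ chains with the same index set.

Use $E(Z_{ab}Z_{ce})=\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}$. Each resulting term joins every factor $Z$ of the second chain to a distinct factor of the first, in one of two orientations. The joined indices form two paths between end vectors and some number of closed loops. A path contributes at most $1$ in modulus. A loop contributes the trace of a product of contractions, hence at most $d$.

Join the factors of the second chain from left to right. Each step has at most $2j$ choices. The strand through the right index of the current factor cannot close, because it leads to an unjoined factor or to an end vector. The strand through the left index closes for at most one choice, namely when that index is joined to the other end of its own strand. At the first step it cannot close, because it ends in a vector. The sum of $d^{\,\#\text{loops}}$ is therefore at most $2j(d+2j)^{j-1}$. ∎

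**Lemma A.2.** *Let $x_1,\dots,x_n$ be independent $N(0,S)$ in $\mathbb R^d$, let $A$ be a fixed symmetric matrix, and put $X_t=x_tx_t'-S+A$. Form $\widehat p$ from $X_1,\dots,X_n$ as in (3.1), with degree $J<n$. Suppose the circle $|z-1|=\rho$ encloses the spectrum of $A$, and that on this circle $R_z=(zI-A)^{-1}$ satisfies*
$$\|S^{1/2}R_z\|\le b_1,\qquad\|S^{1/2}R_zS^{1/2}\|\le b_2 .$$
*Let $\nu=b_2^2(d+2J)/(n-J)$. Then $E\widehat p=p(A)$, and for unit vectors $v_1,v_2$,*
$$\big\{E|v_1'(\widehat p-p(A))v_2|^2\big\}^{1/2}\le\frac{\rho\,b_1^2\,\|p\|_\rho}{\sqrt{n-J}}\sum_{j\ge1}\sqrt{2j}\,\nu^{(j-1)/2}.$$

**Proof.** Write $X_t=A+\Delta_t$, where $\Delta_t=S^{1/2}Z_tS^{1/2}$. Collecting the terms that contain exactly $j$ factors $\Delta_t$ gives
$$\widehat p-p(A)=\sum_{j=1}^J\frac1{2\pi i}\oint p(z)\,\frac1{(n)_j}\sum^{\ne}R_z\Delta_{t_1}R_z\cdots\Delta_{t_j}R_z\,dz .$$
To verify this for a monomial, enlarge the contour and expand $R_z=\sum_{l\ge0}A^lz^{-l-1}$. Every term on the right has mean zero. Apply Minkowski's inequality and Lemma A.1. ∎

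**Lemma A.3.** *Let $e=1$ if $\gamma<1$, and let $e=h(\gamma)-\eta>0$ if $\gamma\ge1$. There is $\rho>\theta$ with the following properties.*

(i) *The number $\beta=\max\{x/|z-x|:\ |z-1|=\rho,\ 1/\kappa\le x\le1\}$ satisfies $\beta^2\gamma<1$.*

(ii) *For each $\varepsilon\in(0,1/2)$, some real polynomial $p$ of degree $O(\log(1/\varepsilon))$ satisfies*
$$\max_{1/\kappa\le x\le1}|p(x)-1/x|+\varepsilon\|p\|_\rho\le C\varepsilon^e .$$

**Proof.** On the circle, $|z-x|\ge\rho-1+x$.

Suppose $\gamma<1$. For $\theta<\rho<1$ we have $\beta\le1/\{\kappa(\rho-\theta)\}$, which tends to $1$ as $\rho\uparrow1$. This gives (i). For (ii), take $p(z)=\sum_{j\le J}(1-z)^j$ with $\theta^J\le\varepsilon$.

Suppose $\gamma\ge1$. Choose $\sqrt\gamma<\rho<\rho_1$ such that $h_1=h(\rho_1^2)\ge e$. Since $\rho-1+x\ge\rho x$, we have $\beta\le1/\rho$, which gives (i).

Apply the proof of Lemma 2.1 with $\rho_1^2$ in place of $\gamma$. Put $g=\pi\mathcal I_{\rho_1^2}/\ell$ and $g_1=g(\rho_1)$. For an integer $k$, the function $\cosh(kg)$ is real on the real diameter. It therefore extends analytically to $|w|<\rho_1$. Take $k=\lceil\log(1/\varepsilon)/g_1\rceil$ and
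$$\varphi(w)=\frac{\cosh(kg(w))}{\cosh(kg(1))} .$$
We have $g(1)=h_1g_1$ and $0\le\operatorname{Re}g\le g_1$, with $\operatorname{Re}g=0$ on the slit. Hence $|\varphi|\le2\varepsilon^{h_1}$ on $[0,\theta]$, and $|\varphi|\le C\varepsilon^{h_1-1}$ on the disc.

Since $\varphi(1)=1$, the function $\{1-\varphi(w)\}/(1-w)$ is analytic. By the maximum principle it is bounded by $C\varepsilon^{h_1-1}$. On the slit it differs from $1/(1-w)$ by at most $C\varepsilon^{h_1}$. Truncate its Taylor series at a degree $J$ with $(\rho/\rho_1)^J\le\varepsilon$. This changes it by at most $C\varepsilon^{h_1}$ on $|w|\le\rho$. Substituting $w=1-z$ gives $p$. ∎

**Lemma A.4.** *Fix $\rho>1$. For all sufficiently small $\varepsilon$ and every $J\ge1$, there are $K\le J+3$ points $w_i\in[0,\theta]$ and nonzero reals $\sigma_i$ such that, with $\mu_j=\sum_i\sigma_iw_i^j$,*
$$\sum_i|\sigma_i|=1,\qquad\mu_0=0,\qquad|\mu_j|\le\varepsilon\rho^j\ \ (1\le j\le J),\qquad\sum_i\frac{\sigma_i}{1-w_i}\ge c\,\varepsilon^{h(\rho^2)} .$$

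**Proof.** Write $h=h(\rho^2)$. For a real polynomial $P(w)=\sum_{j\le J}b_jw^j$, put
$$d(P)=\max_{[0,\theta]}\Big|\frac1{1-w}-P(w)\Big|+\varepsilon\sum_{j=1}^J\rho^j|b_j| .$$
Suppose $d=d(P)\le1$, so that $|b_0|\le2$. The polynomial $\varphi=1-(1-w)P$ satisfies $\varphi(1)=1$. Also $|\varphi|\le d$ on the slit, and $|\varphi|\le C\max(1,d/\varepsilon)$ on $|w|=\rho$. Since $\log|\varphi|$ is subharmonic, Lemma 2.1 gives
$$1\le d^{1-h}\{C\max(1,d/\varepsilon)\}^h .$$
For small $\varepsilon$ this excludes $d\le\varepsilon$, and then yields $d\ge c\varepsilon^h$. Thus $\inf_Pd(P)\ge c\varepsilon^h$.

The first term of $d(P)$ is a maximum over signed measures $\sigma$ on $[0,\theta]$ of total variation at most one. By the minimax theorem, $\inf_Pd(P)$ equals the maximum of $\int(1-w)^{-1}d\sigma$ over such measures, subject to the stated moment constraints.

For a maximizer, the vector of integrals of $1,w,\dots,w^J,(1-w)^{-1}$ lies in the convex hull of the points $\pm(1,w,\dots,w^J,(1-w)^{-1})\in\mathbb R^{J+2}$. Carathéodory's theorem represents it by at most $J+3$ of them. The $w_i$ need not be distinct. ∎

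## Appendix B Proofs for Section 3

Take $\rho,\beta$ and $p$ from Lemma A.3 with $\varepsilon=\varepsilon_T$, and choose $c_0$ so that $\beta^2\gamma<1-c_0$. Then $J=O(\log N)=o(T)$ and $\varepsilon_T\|p\|_\rho=O(\delta_T)$. Assumption 2.2 also gives $N^{-1}=O(\varepsilon_T)$.

Let $\Phi=F/\sqrt T$, $P=\Phi\Phi'$ and $H_k=\Phi'G_k$. Each entry of $N^{-1}\sum_{b\in\text{fold }k}\Lambda_b'\Lambda_b$ has variance $O(m/N)$ over the random assignment. The mean of this matrix is $\Lambda'\Lambda/(4N)\succeq Q/(4\kappa)$. Its smallest eigenvalue is therefore bounded away from zero with probability tending to one. We condition on an assignment for which this holds in every fold.

### B.1 The first step

**Lemma B.1.**

(i) *$\|P_k-P\|=O_p(N^{-1/2})$ and $H_kH_k'=I_r+O_p(N^{-1})$.*

(ii) *Let $H=H_{k+1}$ and $V=\frac T{T-r}H^{-1}\Phi'(I-P_{k+1})\Phi H'^{-1}$. Then $\|V\|=O_p(N^{-1})$ and $\|\widehat V_k-V\|=O_p(N^{-1}T^{-1/2})$.*

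**Proof.** (i) In this paragraph, restrict all matrices to fold $k$. We have
$$Y'Y-\operatorname{tr}(\Sigma_u)I_T=F\Lambda'\Lambda F'+(F\Lambda'U+U'\Lambda F')+\{U'U-\operatorname{tr}(\Sigma_u)I_T\}.$$
The last two terms have expected squared Frobenius norm $O(NT^2)$. The $r$th eigenvalue of the first is at least $cNT$. The Davis–Kahan theorem gives the first claim. The second follows from $I_r-H_kH_k'=\Phi'(I-P_k)^2\Phi$.

(ii) Put $W_l=(I-P)P_l\Phi=O_p(N^{-1/2})$. By (i), $(I-P_{k+1})\Phi=-W_{k+1}+O_p(N^{-1})$ and $H^{-1}=H'+O_p(N^{-1})$. Therefore
$$V=H'W_{k+1}'W_{k+1}H+O_p\{N^{-3/2}+(NT)^{-1}\}.$$
Likewise,
$$(I-P_{k+1})P_lG_{k+1}=(I-P_{k+1})(P_l-P_{k+1})G_{k+1}=(W_l-W_{k+1})H+O_p(N^{-1}).$$
Hence $\widehat V_k$ is the symmetric part of $H'(W_{k+2}-W_{k+1})'(W_{k+3}-W_{k+1})H+O_p(N^{-3/2})$.

The $W_l$ are independent. The law of each is invariant under rotations of the $(T-r)$-dimensional complement of $\Phi$. For $l\ne l'$, averaging over such a rotation gives $W_l'W_{l'}=O_p(N^{-1}T^{-1/2})$. The claim follows because $T=O(N)$. ∎

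### B.2 One fold

**Lemma B.2.** *With $Q_k=N^{-1}\sum_{b\in\text{fold }k}\Lambda_b'\Sigma_b^{-1}\Lambda_b$, we have $\widehat Q_k=H_{k+1}'Q_kH_{k+1}+O_p(\delta_T)$.*

**Proof.** Let $L_b=\Lambda_bH$, with $H$ and $V$ as in Lemma B.1. Given the other folds,
$$\widetilde\Lambda_b=L_b+T^{-1/2}E_b,\qquad x_{bt}=\widetilde u_{bt}+L_bV^{1/2}\zeta_t .$$
The columns of $E_b$ and the vectors $\widetilde u_{bt}$ are $N(0,\Sigma_b)$. They are mutually independent and independent of $\zeta=(\zeta_t)$. Because $G_\perp$ is uniformly random, the $\zeta_t'$ are the first $T_0$ rows of $\sqrt{T-r}$ times a uniformly distributed $(T-r)\times r$ matrix with orthonormal columns.

Put
$$S_b=\Sigma_b+L_bVL_b',\qquad A_b=S_b-\widetilde\Lambda_b\widehat V_k\widetilde\Lambda_b' .$$
Gaussian tail bounds give $\|E_b\|^2\le C(m_b+\log N)$ for all $b$, with probability tending to one. By Lemma B.1, uniformly in $b$,
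$$\|\widetilde\Lambda_b\|^2=O_p(m_b),\quad\|S_b-\Sigma_b\|=O_p\Big(\frac mN\Big),\quad\|A_b-\Sigma_b\|=O_p\Big(\frac{m+\sqrt{m\log N}}{N\sqrt T}\Big)=O_p(\varepsilon_T). \tag{B.1}$$

Decompose $\widehat Q_k-H'Q_kH=D_1+D_2+D_3$, where
$$D_1=\frac1N\sum_b\widetilde\Lambda_b'\{\widehat p_b-p(A_b)\}\widetilde\Lambda_b,\qquad D_2=\frac1N\sum_b\widetilde\Lambda_b'\{p(A_b)-\Sigma_b^{-1}\}\widetilde\Lambda_b,$$
$$D_3=\frac1N\sum_b\Big(\widetilde\Lambda_b'\Sigma_b^{-1}\widetilde\Lambda_b-\frac{m_b}TI_r-L_b'\Sigma_b^{-1}L_b\Big).$$

*The terms $D_2$ and $D_3$.* Given the other folds, $D_3$ has mean zero and entrywise variance $O(1/(NT))$. Cauchy's formula and the resolvent identity give $\|p(A_b)-p(\Sigma_b)\|\le C\|p\|_\rho\|A_b-\Sigma_b\|$. Lemma A.3 and (B.1) then yield $D_2=O_p(\delta_T)$.

*The term $D_1$.* Condition also on all the $\widetilde\Lambda_b$, and work on an event where (B.1) holds with fixed constants.

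We first replace $\zeta$ by a Gaussian array, as in Diaconis and Freedman (1987). Let $n_1=T-r$, and let $\mathsf w_n$ be the Wishart$_r(n,I_r)$ density. The law of $\zeta$ is that of the first $T_0$ of $n_1$ standard Gaussian vectors, conditioned on their full Gram matrix being $n_1I_r$. Its density relative to the standard Gaussian law is
$$\mathsf w_{n_1-T_0}\Big(n_1I_r-\sum_{t\le T_0}\zeta_t\zeta_t'\Big)\Big/\mathsf w_{n_1}(n_1I_r).$$
By Stirling's formula, both $\max\mathsf w_n$ and $\mathsf w_n(nI_r)$ are of order $n^{-r(r+1)/4}$. Since $n_1-T_0\ge c_0n_1$, this density is bounded by a constant. It thus suffices to bound the second moment of $D_1$ when the $\zeta_t$ are independent $N(0,I_r)$.

Under that law, the $x_{bt}$ are independent $N(0,S_b)$ over $t$. By (B.1), Lemma A.2 applies with $b_1=O(1)$, $b_2=\beta+o(1)$ and $\nu$ bounded away from one. Any fixed entry $\xi_b$ of the $b$th summand of $ND_1$ therefore satisfies
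$$E\xi_b=0,\qquad E\xi_b^2\le Cm_b^2\|p\|_\rho^2/T .$$

The $\xi_b$ are independent given $\zeta$. The largest squared canonical correlation between $(x_{bt})_t$ and $\zeta$ is at most $\kappa\|L_bVL_b'\|\le Cm/N$. For jointly Gaussian vectors, the maximal correlation between square integrable functions equals the largest canonical correlation (Janson 1997, Chapter 10). Hence $E\{E(\xi_b\mid\zeta)^2\}\le C(m/N)E\xi_b^2$. It follows that
$$E\Big(\frac1N\sum_b\xi_b\Big)^2\le\frac1{N^2}\sum_bE\xi_b^2+\frac{Cm}N\Big\{\frac1N\sum_b(E\xi_b^2)^{1/2}\Big\}^2\le C\varepsilon_T^2\|p\|_\rho^2 .$$
Thus $D_1=O_p(\delta_T)$. ∎

### B.3 Proof of Theorem 3.1

Lemma B.1 gives $G_1'G_l=H_1'H_l+O_p(N^{-1})$. It also shows that $H_1=\bar H+O_p(N^{-1})$ for an orthogonal matrix $\bar H$. By Lemma B.2, the matrix in (3.2) equals $\bar H'Q\bar H+O_p(\delta_T)$.

Weyl's inequality gives the rate for $\widehat Q$. The eigenvalues of $Q$ are separated, so $\widehat O=\bar H'D+O_p(\delta_T)$ for a sign matrix $D$. Since $G_1=\Phi H_1+O_p(N^{-1/2})$, the rate for $\widehat F$ follows.

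Let unit $j$ belong to fold $k$, and write $u_j=(u_{j1},\dots,u_{jT})'$. We have $D\widehat O'G_1'G_{k+1}=H_{k+1}+O_p(\delta_T)$. Therefore
$$D\widehat\lambda_j=\{H_{k+1}+O_p(\delta_T)\}\{H_{k+1}'\lambda_j+T^{-1/2}G_{k+1}'u_j\}=\lambda_j+T^{-1/2}\Phi'P_{k+1}u_j+O_p(\delta_T).$$
Because $u_j$ is independent of $P_{k+1}$, we have $\Phi'(P_{k+1}-P)u_j=O_p(N^{-1/2})$. The expansion follows from $(NT)^{-1/2}\le\delta_T$. ∎

## Appendix C Proofs for Section 4

### C.1 Two mixtures that cannot be distinguished

**Lemma C.1.** *Let $\liminf m/T\ge\gamma>1$, $n\ge1$, $\log n=o(T)$ and $\eta>0$. Let $v\in\mathbb R^m$ be a unit vector. For large $T$, there are two laws $\Pi_1,\Pi_{-1}$ on covariance matrices with eigenvalues in $[1/\kappa,1]$ that have the following properties.*

(i) *Under $\Pi_\tau$, $v'\Sigma^{-1}v$ equals a constant $q_\tau$, and $q_1-q_{-1}\ge c(nT)^{-(h(\gamma)+\eta)/2}$.*

(ii) *Let each of $n$ clusters independently draw $\Sigma$ from $\Pi_\tau$, and then draw $T$ independent $N(0,\Sigma)$ observations. The laws of the data for $\tau=1$ and $\tau=-1$ are within $1/3$ in total variation.*

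**Proof.** *Construction.* Choose $1<\rho<\rho_1<\sqrt\gamma$ with $h(\rho^2)\le h(\gamma)+\eta$. Put $\varepsilon=c_1(nT)^{-1/2}$, where $c_1$ is a small constant, and $J=\lceil\log\varepsilon/\log\theta\rceil=o(T)$. Take $(w_i,\sigma_i)_{i\le K}$ from Lemma A.4.

For $\tau\in[-1,1]$, give $m$ coordinates the following eigenvalues $s_i$ and weights $\pi_i$.

* Coordinate $0$ has $s_0=1$ and $\pi_0=1/2$.
* Coordinate $i\in\{1,\dots,K\}$ has $s_i=1-w_i$ and $\pi_i=|\sigma_i|/2+\tau\sigma_i/4$.
* The remaining coordinates have eigenvalue $1$ and weight $0$. Label one of them $*$, and call the other $n_*=m-K-2$ the reserve.

The weights are nonnegative and sum to one. Let $\Pi_\tau$ be the law of $O\operatorname{diag}(s_i)O'$, where $O$ is uniform among the orthogonal matrices that send $(\sqrt{\pi_i})_i$ to $v$. Then $q_\tau=\sum_i\pi_i/s_i$, so
$$q_1-q_{-1}=\frac12\sum_{i=1}^K\frac{\sigma_i}{1-w_i}.$$
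This proves (i).

*Reduction.* Let $X$ be the $T\times m$ data matrix of one cluster. Its law is invariant under right multiplication by orthogonal matrices that fix $v$. The pair $(XX',Xv)$ determines the orbit of $X$, and is therefore sufficient for $\tau$. This pair has the law of
$$A=\sum_is_iz_iz_i',\qquad y=\sum_i\sqrt{\pi_is_i}\,z_i,$$
where the $z_i$ are independent $N(0,I_T)$.

For $\Theta\succeq0$ and $t\in\mathbb R^T$, put $\mathcal E=\exp\{\mathrm i\,t'y-\operatorname{tr}(\Theta A)/2\}$ and $R_i=(I+s_i\Theta)^{-1}$. Gaussian integration gives
$$\chi_\tau=E\mathcal E=\prod_i(\det R_i)^{1/2}\exp\Big(-\frac12\sum_i\pi_is_i\,t'R_it\Big).$$

Let $R=(I+\Theta)^{-1}$ and $B=I-R$. All these matrices commute, and $R_i=R(I-w_iB)^{-1}$ for $1\le i\le K$. Consequently,
$$s_iR_i=R-w_iRR_i=R-\sum_{j=0}^{J-1}w_i^{j+1}RB^jR-w_i^{J+1}RB^JR_i .$$
Since $\sum_i\sigma_i=0$, we obtain
$$\frac{\partial_\tau\chi_\tau}{\chi_\tau}=\frac18\Big\{\sum_{j=0}^{J-1}\mu_{j+1}\,t'RB^jRt+\sum_{i=1}^K\sigma_iw_i^{J+1}\,t'RB^JR_it\Big\}. \tag{C.1}$$

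*A representation of the score.* Put $\widehat B_0=I_T$. For $1\le j\le J$, define the symmetric matrix
$$\widehat B_j=\frac1{(n_*)_j}\sum^{\ne}_{l_1,\dots,l_j\in\text{reserve}}(I-z_{l_1}z_{l_1}')\cdots(I-z_{l_j}z_{l_j}').$$
Consider the linear functional $\widetilde E(\cdot)=E(\cdot\,\mathcal E)/\chi_\tau$. It factorizes over the $z_i$, and
$$\widetilde Ez_i=\mathrm i\sqrt{\pi_is_i}\,R_it,\qquad\widetilde Ez_iz_i'=R_i-\pi_is_iR_itt'R_i .$$
In particular, $\widetilde E\widehat B_j=B^j$. It follows that, for $1\le i\le K$,
$$\widetilde E(z_0'\widehat B_jz_0-z_*'\widehat B_jz_*)=-\pi_0\,t'RB^jRt,\qquad\widetilde E(z_0'\widehat B_Jz_i)=-\sqrt{\pi_0\pi_is_i}\;t'RB^JR_it .$$
Now define
$$\psi_\tau=-\frac18\Big\{\sum_{j=0}^{J-1}\frac{\mu_{j+1}}{\pi_0}\big(z_0'\widehat B_jz_0-z_*'\widehat B_jz_*\big)+\sum_{i=1}^K\frac{\sigma_iw_i^{J+1}}{\sqrt{\pi_0\pi_is_i}}\,z_0'\widehat B_Jz_i\Big\}.$$
This random variable does not depend on $(\Theta,t)$. Comparison with (C.1) gives the exact identity
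$$\partial_\tau\chi_\tau=E(\psi_\tau\mathcal E)\qquad\text{for all }\Theta\succeq0,\ t\in\mathbb R^T. \tag{C.2}$$
Taking $\Theta=0$ and $t=0$ shows that $E\psi_\tau=0$.

*The size of the score.* For large $T$, we have $(T+2J)/(n_*-J)\le\rho_1^{-2}$. Apply Lemma A.1, with dimension $T$ and sample size $n_*$, to each entry of $\widehat B_j$. This gives
$$E\|\widehat B_j\|_F^2\le2(j+1)T\rho_1^{-2j},\qquad0\le j\le J .$$
The second moment of $z_0'\widehat B_jz_0-z_*'\widehat B_jz_*$ is $4E\|\widehat B_j\|_F^2$. The variables $z_0'\widehat B_Jz_i$ are orthogonal, each with second moment $E\|\widehat B_J\|_F^2$. Since $\pi_i\ge|\sigma_i|/4$, we also have $\sum_i\sigma_i^2/(\pi_0\pi_is_i)\le8\kappa$. Using $|\mu_j|\le\varepsilon\rho^j$ and $\theta^J\le\varepsilon$, we get
$$(E\psi_\tau^2)^{1/2}\le C\sqrt T\Big\{\varepsilon\sum_{j\ge0}\sqrt{j+1}\,(\rho/\rho_1)^j+\theta^J\sqrt{J+1}\,\rho_1^{-J}\Big\}\le C\varepsilon\sqrt T, \tag{C.3}$$
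where $C$ does not depend on $c_1$ or $\tau$.

*Total variation.* For $n$ independent clusters, (C.2) holds for the joint transform with $\psi_\tau$ replaced by a sum $\Psi_\tau$ of $n$ independent copies. Fourier–Laplace transforms determine finite signed measures. Hence, for every event $\mathcal A$ determined by the sufficient statistics,
$$P_1(\mathcal A)-P_{-1}(\mathcal A)=\int_{-1}^1E_\tau(\Psi_\tau1_{\mathcal A})\,d\tau .$$
By (C.3), this is at most $C\varepsilon\sqrt{nT}=Cc_1$ in absolute value. Choosing $c_1$ small proves (ii). ∎

### C.2 Proof of Theorem 4.1

Let $n=N/m$ and $n_0=\lfloor n/(r+1)\rfloor$. Form groups $0,1,\dots,r$ of $n_0$ clusters each, with unit $j$ in group $1$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Define $\Lambda^\circ$ by giving each unit the loading

* $e_1+e_2$ in group $0$;
* $\sqrt{r+1-k}\,e_k$ in group $k\ge1$;
* $0$ in any remaining cluster.

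Fix $F^\circ$ with $F^{\circ\prime}F^\circ/T=I_r$, and let $\Sigma_b=I$ outside group $0$. Put $v=m^{-1/2}(1,\dots,1)'$. If $v'\Sigma_b^{-1}v=q\in[1,\kappa]$ throughout group $0$, then
$$\frac1N\Lambda^{\circ\prime}\Sigma_u^{-1}\Lambda^\circ=\frac{n_0}n\big\{\operatorname{diag}(r,\dots,1)+q(e_1+e_2)(e_1+e_2)'\big\}.$$
The eigenvalue gaps and the smallest eigenvalue of this matrix are at least $n_0/n\ge1/C_0$. It is diagonalized by the rotation $O_q$ of the first two coordinates through the angle $\phi_q=\frac12\arctan(2q)$. Thus $(\Lambda^\circ O_q,F^\circ O_q,\Sigma_u)\in\mathcal P$, and the common component does not depend on $q$.

Consider two values $q,\tilde q\in[1,\kappa]$. The traces of $Q$ differ by $2(n_0/n)|q-\tilde q|$. The second coordinate of $\lambda_j$ has absolute value $\sqrt r\sin\phi_q$. For every sign matrix $D$,
$$T^{-1/2}\|F^\circ O_qD-F^\circ O_{\tilde q}\|_F\ge|\sin\phi_q-\sin\phi_{\tilde q}| .$$
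The derivative of $\sin\phi_q$ is bounded away from zero on $[1,\kappa]$. Hence all three targets are separated by at least $c|q-\tilde q|$ in the corresponding losses.

An estimator whose loss is less than half this separation identifies the value of $q$. If the two laws of the data are within $1/3$ in total variation, every test errs with probability at least $1/3$ under one of them. It remains to supply the two laws.

For the first statement, take $\Sigma_b=I-wvv'$ in group $0$, with $w=\theta/2$ or $w=\theta/2+c_1\varepsilon_T$. Then $q=1/(1-w)$, and the Kullback–Leibler divergence is at most $Cn_0Tc_1^2\varepsilon_T^2\le Cc_1^2$. Pinsker's inequality gives the required bound for small $c_1$.

For the second statement, apply Lemma C.1 to the $n_0$ clusters of group $0$, and note that $(n_0T)^{-1/2}\ge\varepsilon_T$. ∎

### C.3 Proofs of the corollaries

**Corollary 4.1.** If $\limsup m/T<\infty$, then $\varepsilon_T=O(N^{-1/2})$. If $\liminf m/T>1$, then $\varepsilon_T\ge N^{-1/2}$ for large $T$. Part (i) follows from Theorems 3.1 and 4.1, because $h(\gamma)<1$ for $\gamma>1$.

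For (ii), note that $N^{-h/2}=T^{-\alpha h/2+o(1)}$. Below the threshold, choose $\gamma\in(1,\gamma^*)$ with $\gamma\ge\limsup m/T$. Then choose $\eta$ with $\alpha\{h(\gamma)-\eta\}>1$. This gives $\delta_T=o(T^{-1/2})$, while $T^{-1}\sum_tf_tu_{jt}$ is exactly $N(0,\Sigma_{u,jj}I_r/T)$. Above the threshold, choose $\gamma\in(\gamma^*,\liminf m/T)$ and $\eta$ with $\alpha\{h(\gamma)+\eta\}<1$. The lower bound is then of larger order than $T^{-1/2}$. ∎

**Corollary 4.2.** For the upper bound, use $v'\widehat pv$ and apply Lemmas A.2 and A.3 with $A=S=\Sigma$ and $\varepsilon=T^{-1/2}$. The lower bound is Lemma C.1 with $n=1$. ∎
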